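# The worst optimal value of box-constrained nonlinear programs with dependent interval data: an exact formula and five complexity classes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest optimal value of a nonlinear program whose parameters range over intervals. The feasible set is a box, and the objective is a non-negative combination of terms from a fixed finite library of efficiently computable Lipschitz functions. A parameter may occur in many terms, and no convexity is assumed. For every library we prove the following alternative. Either the bound is always given exactly by one maximization problem, one minimization problem and one linear relaxation, even when duality gaps occur, or approximating it is $\Sigma_2^p$-complete. More precisely, for polynomially bounded weights and inverse polynomial additive error, the problem is in P or is complete for one of NP, coNP, $\Theta_2^p$ and $\Sigma_2^p$. We characterize the libraries in each class. For libraries consisting of quadratic forms and the linear terms, the class can be read from the matrices.

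**Keywords** Interval data · Nonlinear programming · Optimal value range · Dependence · Duality gap · Polynomial hierarchy

**Mathematics Subject Classification** 90C31 · 90C47 · 90C60

## 1 Introduction

When the data of a minimization problem are known only up to intervals, the optimal value is uncertain too. Its lower bound is found by a single minimization over the variables and the data. Its upper bound is a max–min problem, and a basic question is whether it can also be obtained from ordinary, single-level problems.

Hladík (2011) proposed a general framework in which the inner problem is replaced by its dual. The resulting bound is exact if the duality gap is zero and certain dependencies are absent. He applied it to convex quadratic and posynomial programs, and returned to these classes in Hladík (2017, 2024). For linear programs see Fiedler et al. (2006), and for related duality in robust optimization see Beck and Ben-Tal (2009). In the opposite direction, many two-level problems are known to be $\Sigma_2^p$-hard (Bolte et al. 2024; Grüne and Wulf 2023; Grüne et al. 2026). These results do not locate the border between the classes that reduce to single-level problems and those that do not.

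The closest classification known to us is that of Thapper and Živný (2016). It concerns a single minimization over a finite domain, where either a linear relaxation is exact or the problem is NP-hard. With quantifiers, Zhuk and Martin (2022) found that the class $\Theta_2^p$ occurs in constraint satisfaction, and Zhuk (2024) proved a dichotomy between $\Pi_2^p$ and PSPACE. These two works deal with relations rather than costs.

In this paper we determine the border for box-constrained programs built from any fixed finite library of efficiently computable Lipschitz terms, with arbitrary repetition of parameters. On one side there is an exact formula for the upper bound (Theorem 4), and on the other the problem is $\Sigma_2^p$-complete. The first side splits into four further classes (Theorem 5). The main new tool is Lemma 8, which shows that certain changes of the objective cannot affect a relaxation gap.

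Three ideas are borrowed. Our switches are a continuous form of the max-cut condition of Thapper and Živný (2016). The use of covers to describe a linear relaxation goes back to Vontobel and Koetter (2005). The induction in Lemma 9 is adapted from Kolmogorov et al. (2015).

Bold letters denote boxes, that is, products of compact intervals, possibly degenerate. The class $\Theta_2^p$ consists of the problems decidable in polynomial time with logarithmically many queries to an NP oracle. We use the following known results.

**Theorem 1** (Stockmeyer 1976; Wrathall 1976) *Given a 3-CNF formula $\Phi(\sigma,\tau)$, it is $\Sigma_2^p$-complete to decide whether some $\sigma$ makes $\Phi(\sigma,\cdot)$ unsatisfiable.*

*Proof* See Stockmeyer (1976) and Wrathall (1976). □

**Theorem 2** (Spakowski and Vogel 2000) *Given two graphs, it is $\Theta_2^p$-complete to decide whether the vertex cover number of the first is at most that of the second.*

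*Proof* See Spakowski and Vogel (2000) or Hemaspaandra et al. (2005). □

**Theorem 3** (Danskin 1967) *Let $G$ and $D$ be continuous on a compact set. Then $v(\lambda)=\min(G+\lambda D)$ is concave and Lipschitz. Its right and left derivatives are, respectively, the least and the greatest value of $D$ on the minimizers. In particular, for almost every $\lambda$ we have $D=v'(\lambda)$ at all minimizers.*

*Proof* See Danskin (1967). □

## 2 General approach

A *term* is a Lipschitz function $\varphi:[0,1]^k\times[0,1]^l\to\mathbb R$, with $k\ge0$ decision arguments and $l\ge 0$ parameter arguments. We assume that its value at a rational point can be computed within $\delta$ in time polynomial in $1/\delta$ and the size of the point. A *library* $\Gamma$ is a finite set of terms. A *$\Gamma$-program* is a family

$$f(p)=\min\ F(x,p)\quad\text{subject to}\quad x\in\boldsymbol x,\qquad F(x,p)=\sum_t w_t\,\varphi_t(x_{S_t},p_{T_t}),\tag{1}$$

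with $p\in\boldsymbol p$. Here $\boldsymbol x$ and $\boldsymbol p$ lie in unit cubes, $w_t\ge0$, $\varphi_t\in\Gamma$, and $S_t,T_t$ are arbitrary lists of indices. Degenerate intervals supply constants. We want to compute

$$\overline f=\overline f(F)=\max_{p\in\boldsymbol p}f(p).$$

The lower bound is the special case in which all arguments are declared to be decision arguments.

Other constraints enter this model only through penalties. Suppose that $|F|\le W$, that constraints $g_i\le0$ are feasible for every $p$, and that each $\max(g_i,0)$ is a term. Adding these terms with weight $2W/\varepsilon$ gives a program (1) whose minimizers violate no constraint by more than $\varepsilon$. Its upper bound therefore lies between the upper bounds for the constraints $g_i\le\varepsilon$ and $g_i\le0$.

A *local distribution* $\xi$ of $x$ consists of a probability measure $\xi_j$ on each $\boldsymbol x_j$ and, for each $t$, a probability measure $\xi^t$ whose $i$th marginal is $\xi_{S_t(i)}$. Local distributions $\pi$ of $p$ are defined in the same way. They form compact convex sets that include the points of the boxes. We put $F(\xi,\pi)=\sum_t w_t\iint\varphi_t\,d\xi^t d\pi^t$ and

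$$f_D=\max_p\min_\xi F(\xi,p),\qquad f_R=\max_\pi\min_x F(x,\pi),\qquad f_L=\max_\pi\min_\xi F(\xi,\pi).$$

After discretization, $f_D$ is the value of one maximization problem, $f_R$ of one minimization problem, and $f_L$ of a linear program, all of polynomial size (Sect. 2.5). The number $f_D$ is a bound of the kind proposed by Hladík (2011). It arises when each term receives its own copies of the variables and the equations between the copies are dualized.

Next, let $\mathcal E_x$ and $\mathcal E_p$ consist of the uniform limits, on unit cubes, of functions of the respective forms

$$y\mapsto c+\min_{x\in\boldsymbol x}F((y,x),p)\quad(p\text{ fixed}),\qquad y\mapsto c-\max_{p\in\boldsymbol p}\min_{x\in\boldsymbol x}F(x,(y,p)),\tag{2}$$

where $c\in\mathbb R$ and $F$ is as in (1). Let $\mathcal E$ be either class. It is closed under non-negative combinations, uniform limits, adding, permuting and identifying variables, and minimizing some variables over a box.

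A function $h(y,y')$ of two vectors is *symmetric* if $h(y,y')=h(y',y)$. A *ground set* is the set of minimizers of a symmetric $h\in\mathcal E$ over some $\boldsymbol y\times\boldsymbol y$. A pair $(a,b)$ of vectors is a *switch* if every neighbourhood of $\{(a,b),(b,a)\}$ contains a ground set. Every pair $(a,a)$ is a switch, and a limit of switches is a switch.

A *decision switch* is a switch of $\mathcal E_x$ formed by two distinct real numbers. A *parameter switch* is such a switch of $\mathcal E_p$. The library is *coupled* if

$$\theta(a,a')+\theta(b,b')\ne\theta(a,b')+\theta(b,a')\tag{3}$$

for some decision switch $(a,b)$, some parameter switch $(a',b')$, and some function $\theta$ obtained from a term by fixing all arguments except one decision argument and one parameter argument.

We can now state the main results.

**Theorem 4** *The identity*

$$\overline f=f_D+f_R-f_L\tag{4}$$

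*holds for all $\Gamma$-programs iff $\Gamma$ is not coupled. The identity $\overline f=f_D$ holds for all $\Gamma$-programs iff $\Gamma$ has no decision switch.*

Let $\mathrm{UB}(\Gamma)$ be the following problem. Given a $\Gamma$-program with rational endpoints and integer weights written in unary, and a rational $\nu$, accept if $\overline f\ge\nu+1$ and reject if $\overline f\le\nu$. Scaling the weights turns the gap $1$ into any inverse polynomial gap. Membership in a class means that some language of the class separates the two cases. Hardness refers to polynomial many-one reductions.

**Theorem 5** *For every library $\Gamma$, the row of the following table that applies to $\Gamma$ is valid.*

| Switches of $\Gamma$ | Formula for $\overline f$ | $\mathrm{UB}(\Gamma)$ |
|---|---|---|
| neither kind | $f_L$ | in P |
| parameter switches only | $f_D$ | NP-complete |
| decision switches only | $f_R$ | coNP-complete |
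| both kinds, not coupled | $f_D+f_R-f_L$ | $\Theta_2^p$-complete |
| both kinds, coupled | | $\Sigma_2^p$-complete |

Thus, if (4) fails for even one $\Gamma$-program, then no polynomial algorithm with an NP oracle solves $\mathrm{UB}(\Gamma)$, unless the polynomial hierarchy collapses.

The formulae apply in particular to programs in which each parameter occurs once. The hardness statements use repeated parameters. We do not claim that the row is decidable for an arbitrary library, but Sects. 3 and 4 determine it in particular cases.

### 2.1 Switches

We write $r\approx r'$ if $(r_j,r_j')$ is a switch for every $j$.

**Lemma 6** *Let $K$ be the product of a set $\boldsymbol y\times\boldsymbol y$ and finitely many sets $\{(a,b),(b,a)\}$ given by switches, arranged as a set of pairs $(y,y')$.*

(a) *If $g(y,y',z)$ is in $\mathcal E$, then so is $z\mapsto\min_K g(\cdot,\cdot,z)$.*

(b) *If $g(y,y')$ is a symmetric function in $\mathcal E$, then every neighbourhood of $\operatorname{argmin}_K g$ contains a ground set.*

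(c) *In that case $\operatorname{argmin}_K g$ contains a pair $(r,r')$ with $r\approx r'$.*

*Proof* A product of ground sets is a ground set, since we can add the defining functions. Ground sets are non-empty and symmetric, so $K$ is a Hausdorff limit of ground sets $K_n$. Let $K_n$ be defined by $h_n$ on $\boldsymbol y_n\times\boldsymbol y_n$, with minimum zero. Minimize $g+Mh_n$ over this box, and let first $M\to\infty$ and then $n\to\infty$. As $g$ is uniformly continuous, the minima converge to $\min_Kg$ uniformly in $z$. In case (b), the minimizers accumulate only in $\operatorname{argmin}_Kg$. This proves (a) and (b).

By (b) and compactness, it suffices to prove (c) for a ground set, say of $h$. Choose $(r,r')$ in it with $\|r-r'\|_1$ least, and let $\boldsymbol r$ be the smallest box containing $r$ and $r'$. A minimizer $(y,y')$ of $h$ on $\boldsymbol r\times\boldsymbol r$ lies in the original ground set and satisfies $|y_j-y_j'|\le|r_j-r_j'|$. Hence $\{y_j,y_j'\}=\{r_j,r_j'\}$ for all $j$. Minimizing over all coordinates but the $j$th pair shows that $\{(r_j,r_j'),(r_j',r_j)\}$ is a ground set. □

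Call a function $D$ on a unit cube *neutral* if $D(r)=D(r')$ whenever $r\approx r'$. It is enough to check this one coordinate at a time.

**Lemma 7** *Let $G(r)$, $G(r)+D(r)$ and $g(y,r)$ be in $\mathcal E$, with $D$ neutral. For every switch $(a,b)$ and box $\boldsymbol r$, the difference*

$$\min_{\boldsymbol r}\big(G+D+g(y,\cdot)\big)-\min_{\boldsymbol r}\big(G+g(y,\cdot)\big)$$

*is the same for $y=a$ and $y=b$.*

*Proof* For $\lambda\in[0,1]$, the function $E(y,r)=G(r)+\lambda D(r)+g(y,r)$ is in $\mathcal E$. Put $v_y(\lambda)=\min_{\boldsymbol r}E(y,\cdot)$. Apply Lemma 6(c) to $E(y,r)+E(y',r')$, where $(y,y')\in\{(a,b),(b,a)\}$ and $r,r'\in\boldsymbol r$. We obtain minimizers $r$ of $E(a,\cdot)$ and $r'$ of $E(b,\cdot)$ with $r\approx r'$. By Theorem 3,

$$v_a'(\lambda)=D(r)=D(r')=v_b'(\lambda)$$

for almost every $\lambda$. Integrate over $[0,1]$. □

### 2.2 Invariance of the defect

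The *defect* of a symmetric function $G$ on a box $\boldsymbol r$ is

$$\operatorname{def}G=\min_{r\in\boldsymbol r}G(r,r)-\min_{r,r'\in\boldsymbol r}G(r,r').$$

If $\mathcal E$ has no switch formed by two distinct numbers, then Lemma 6(c) shows that all defects in $\mathcal E$ vanish. In general we have the following.

**Lemma 8** *If $G$ and $G+D$ are symmetric functions in $\mathcal E$ and $D$ is neutral, then $\operatorname{def}G=\operatorname{def}(G+D)$ on every box $\boldsymbol r$.*

*Proof* For two pairs of vectors put

$$\langle(a,b),(r,r')\rangle=G(a,r)-G(a,r')-G(b,r)+G(b,r').$$

This expression is symmetric in the two pairs. For $s\in[0,1]$ define

$$G_s(r,r')=(1-s)\,G(r,r')+\tfrac s2\big(G(r,r)+G(r',r')\big),$$

and define $D_s$ likewise. Then $G_s$ and $G_s+D_s$ are symmetric and in $\mathcal E$, and $D_s$ is neutral. Taking minima over $\boldsymbol r\times\boldsymbol r$, we have $\operatorname{def}G=\min G_1-\min G_0$. At a pair $U$, the derivative of $G_s$ in $s$ is $\frac12\langle U,U\rangle$.

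1\. (Breaking ties) Let $h_1,h_2,\dots$ be uniformly dense among the symmetric functions of $(r,r')$ in $\mathcal E$. Fix $\delta>0$ and put $H=\sum_n\lambda_nh_n$, with $\lambda_n$ independent and uniform in $[0,\delta2^{-n}/(1+\|h_n\|_\infty)]$. Then $H\in\mathcal E$ and $|H|\le\delta$. Let

$$O=\operatorname{argmin}(G_s+H),\qquad O'=\operatorname{argmin}(G_s+D_s+H).$$

For fixed $s$, Theorem 3 applied to $\lambda_n$ shows that almost surely $h_n$ is constant on $O$ and constant on $O'$. By Fubini's theorem and density, we can fix $H$ so that for almost every $s$,

$$\text{every symmetric function in }\mathcal E\text{ is constant on }O\text{ and constant on }O'.\tag{5}$$

Fix such an $s$. By Lemma 6(c), choose $U=(u,u')\in O$ and $V=(v,v')\in O'$ with $u\approx u'$ and $v\approx v'$. We shall prove $\langle U,U\rangle=\langle V,V\rangle$.

2\. (One switch) Let $(a,b)$ be a switch and let $g(y,r)$ be in $\mathcal E$. For $y,z\in\{a,b\}$ put $g_{yz}(r,r')=g(y,r)+g(z,r')$, and let $R_g=g_{ab}-g_{ba}$. Since $g_{ab}+g_{ba}=g_{aa}+g_{bb}$,

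$$|R_g|=g_{aa}+g_{bb}-2\min(g_{ab},g_{ba}).$$

The three functions on the right are symmetric and in $\mathcal E$, the last by Lemma 6(a). By (5) and the symmetry of $O$,

$$|R_g(U)|=\min_Og_{aa}+\min_Og_{bb}-2\min_Og_{ab}.$$

The same holds for $V$ and $O'$. By Lemma 7, for each $\varepsilon\ge0$ the number

$$\min(G_s+D_s+H+\varepsilon g_{yz})-\min(G_s+H+\varepsilon g_{yz})$$

does not depend on $y,z\in\{a,b\}$. Neither does its right derivative at $\varepsilon=0$, which is $\min_{O'}g_{yz}-\min_Og_{yz}$. Therefore $|R_g(U)|=|R_g(V)|$.

If $R_g(U)=R_g(V)\ne0$ and $R_{\tilde g}(U)=-R_{\tilde g}(V)\ne0$, this equality would fail for $g+\tilde g$. Hence the switch has a sign $\epsilon\in\{\pm1\}$ such that

$$R_g(U)=\epsilon R_g(V)\quad\text{for all }g\in\mathcal E.\tag{6}$$

3\. (Several switches) Pass from $u$ to $u'$ by changing one coordinate at a time. The consecutive pairs $d_1,d_2,\dots$ are switches, because the other coordinates can be fixed by degenerate intervals. Moreover, $\langle U,\cdot\rangle=\sum_i\langle d_i,\cdot\rangle$. In the same way $\langle V,\cdot\rangle=\sum_j\langle e_j,\cdot\rangle$ for switches $e_j$.

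Form a bipartite graph by joining $d_i$ and $e_j$ whenever $\langle d_i,e_j\rangle\ne0$. Take a spanning tree of one component. For each of its vertices $e$, let $(y_e,y_e')$ range over the two orientations of $e$, and minimize

$$\sum_{\{d,e\}\text{ in the tree}}\big(G(y_d,y_e)+G(y_d',y_e')\big).$$

Each summand depends only on the relative orientation of $d$ and $e$, and its two values differ by $\langle d,e\rangle\neq0$. So the minimizer is unique up to reversing all orientations. By Lemma 6(b), it is a switch.

Apply (6) to this switch with $g(y,r)=G(y_e,r)$, for which $R_g=\pm\langle e,\cdot\rangle$. We obtain signs $\epsilon(e)$, constant on each component, with $\langle e,U\rangle=\epsilon(e)\langle e,V\rangle$ at every vertex. Consequently

$$\langle U,U\rangle=\sum_{i,j}\epsilon(d_i)\langle d_i,e_j\rangle=\sum_{i,j}\epsilon(e_j)\langle e_j,d_i\rangle=\langle V,V\rangle .$$

4\. (Integration) Since $D$ is neutral and $v\approx v'$, the derivative of $D_s(V)$ in $s$, with $V$ fixed, is zero. By Theorem 3, $\min(G_s+H)$ and $\min(G_s+D_s+H)$ have equal derivatives for almost every $s$. Hence the two defects differ by at most $4\delta$, and $\delta$ was arbitrary. □

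### 2.3 Covers and the exact formula

A permutation $\gamma$ of $\{0,1\}^n$ is *triangular* if, for every $m$, the first $m$ bits of $\gamma\omega$ depend only on the first $m$ bits of $\omega$. Below, $\omega$ is uniformly distributed.

A *decision cover* $X$ of depth $n$ assigns a triangular permutation $\gamma_{t,i}$ to each decision argument $i$ of each summand $t$. The program $F^X$ has variables $x_j(\omega)\in\boldsymbol x_j$, and the summand $t$ is replaced by

$$2^{-n}\sum_\omega w_t\,\varphi_t\Big(\big(x_{S_t(i)}(\gamma_{t,i}\omega)\big)_i,\ p_{T_t}\Big).$$

For depth one, $F^X$ is symmetric in the two copies of $x$ and equals $F$ when they coincide. A cover of depth $n$ is a cover of depth one of a cover of depth $n-1$.

*Parameter covers* $Y$ are defined in the same way. In $F^{XY}$ we average over both indices independently. Points $\tilde x,\tilde p$ of the covers induce local distributions $\xi(\tilde x),\pi(\tilde p)$, and

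$$F^{XY}(\tilde x,\tilde p)=F(\xi(\tilde x),\pi(\tilde p)).\tag{7}$$

**Lemma 9** *For every $k\ge2$ and $\delta>0$ there are $n$ and a colouring $\chi:\{0,1\}^n\to\{1,\dots,k\}$ with the following property. For every permutation $\kappa$ of the colours, some triangular $\gamma$ satisfies $\Pr[\chi(\gamma\omega)\ne\kappa(\chi(\omega))]\le\delta$. Every colour then has probability within $\delta$ of $1/k$.*

*Proof* The last claim follows by taking transpositions for $\kappa$. For $k=2$ take $n=1$.

Let $k\ge3$, and let $\chi'$ be a colouring for $k-1$ colours with error $\delta'\le1/4$. Split $\omega$ into blocks $\omega_1,\dots,\omega_N$. Put $i_0=1$, let $i_m$ be the $\chi'(\omega_m)$th colour different from $i_{m-1}$, and set $\chi(\omega)=i_N$.

We construct $\gamma$ block by block, writing $j_m$ for the colour sequence of $\gamma\omega$. Given the first $m-1$ blocks, choose a bijection $\beta$ from the colours other than $i_{m-1}$ to those other than $j_{m-1}$. If $j_{m-1}=\kappa(i_{m-1})$, let $\beta$ agree with $\kappa$. Otherwise let it differ from $\kappa$ at just one colour. By induction, a triangular permutation of the $m$th block achieves $j_m=\beta(i_m)$ except with probability at most $\delta'$.

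Each colour of $\chi'$ has probability at most $3/4$. Hence $q_m=\Pr[j_m\ne\kappa(i_m)]$ satisfies $q_m\le\delta'+\frac34q_{m-1}$. Thus $q_N\le4\delta'+(3/4)^N\le\delta$ for suitable $\delta'$ and $N$. □

**Lemma 10** *For every program and $\delta>0$ there is a decision cover such that every $\xi$ admits a point $\tilde x$ with $|F(\xi(\tilde x),\pi)-F(\xi,\pi)|\le\delta$ for all $\pi$. The analogous statement holds for parameter covers.*

*Proof* Rounding to a fine grid changes $F(\xi,\cdot)$ uniformly little, and the local distributions on a grid form a rational polytope. It therefore suffices to treat finitely many $\xi$ with finite supports and rational probabilities. Covers for these can be combined by letting them act on disjoint blocks of bits. So consider one such $\xi$, with common denominator $k\ge2$.

Write $\xi_j$ as the uniform distribution on a list $z_j(1),\dots,z_j(k)$. By the marginal conditions, there are permutations $\kappa_{t,i}$ such that $\xi^t$ is uniform on the list of tuples $(z_{S_t(i)}(\kappa_{t,i}l))_i$, $l=1,\dots,k$. Take $\chi$ and the corresponding $\gamma_{t,i}$ from Lemma 9, and put $x_j(\omega)=z_j(\chi(\omega))$. As the error in Lemma 9 tends to zero, the induced measures tend to the $\xi^t$ in total variation. □

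**Proposition 11** *If $\Gamma$ is not coupled, then (4) holds. If there is no decision switch, then $\overline f=f_D$ and $f_R=f_L$. If there is no parameter switch, then $\overline f=f_R$.*

*Proof* Suppose that $\Gamma$ is not coupled. Write $f^X(p)$ for the optimal value of $F^X$, for $p$ in the whole unit cube.

1\. (Decisions) We claim that $f-f^X$ is neutral with respect to $\mathcal E_p$. By telescoping, we may assume that $X$ has depth one. Then $f(p)-f^X(p)$ is the defect of $F^X(\cdot,p)\in\mathcal E_x$. Let $p$ and $q$ differ in one coordinate by a parameter switch. As (3) never holds, changing one occurrence at a time shows that $F^X(\cdot,q)-F^X(\cdot,p)$ is neutral with respect to $\mathcal E_x$. The claim follows from Lemma 8.

2\. (Parameters) Let $X$ be arbitrary and let $Y$ have depth one. The functions $-\min_xF^Y$ and $-\min_{\tilde x}F^{XY}$ are symmetric and in $\mathcal E_p$. Their difference is neutral by step 1 applied to $F^Y$. By Lemma 8 their defects agree, that is,

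$$\overline f(F^Y)-\overline f(F)=\overline f(F^{XY})-\overline f(F^X).\tag{8}$$

Telescoping extends (8) to every $Y$.

3\. (Limit) Choose $X$ and $Y$ by Lemma 10 and let $\delta\to0$. By (7),

$$\overline f(F^X)\to f_D,\qquad\overline f(F^Y)\to f_R,\qquad\overline f(F^{XY})\to f_L,$$

so (8) gives (4).

If there is no decision switch, all defects in $\mathcal E_x$ vanish, and decision covers never change $\overline f$. The same limits give $\overline f=f_D$ and $f_R=f_L$. If there is no parameter switch, parameter covers never change $\overline f$, and $\overline f=f_R$. □

### 2.4 Simulation of Boolean variables

**Lemma 12** *Let $Q(\sigma,\tau)$ be a polynomial of degree at most two in $\pm1$ variables, with integer coefficients in unary. Assume that $\Gamma$ has a parameter switch if $\sigma$ occurs, has a decision switch if $\tau$ occurs, and is coupled if a product $\sigma_i\tau_j$ occurs. Then one can construct in polynomial time a $\Gamma$-program and a rational $c$ with*

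$$\Big|\,\overline f-c-\max_\sigma\min_\tau Q\,\Big|\le\tfrac14 .$$

*The weights are rational, and they and their common denominator are polynomially bounded.*

*Proof* 1. (Sharp switches) For each kind needed, fix a switch $(a,b)$ with $a<b$. In the coupled case choose the switches as in (3); by continuity, the fixed arguments of $\theta$ may be taken rational. Choose small neighbourhoods of the switches, in which the two entries stay a fixed distance apart and the two sides of (3), if relevant, differ by at least a fixed amount.

Some ground set lies in the chosen neighbourhood of $\{(a,b),(b,a)\}$. This persists under small perturbations of its function and its interval $\boldsymbol y$. We may thus assume that $\boldsymbol y$ is rational and that the function is

$$h(s,t)=h_0(s,t)+h_0(t,s),$$

where $h_0$ is given exactly by (2), with rational data and zero constant. This fixed function is Lipschitz. Grid search evaluates it within $\delta$ in time polynomial in $1/\delta$.

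Fix a rational $\eta>0$ so small that all points where $h(s,t)+\eta|s-t|$ is within $\eta$ of its minimum on $\boldsymbol y\times\boldsymbol y$ lie in the neighbourhood. For $\delta\le\eta$, grid search finds a rational point $(\alpha,\beta)$, $\alpha<\beta$, whose value is within $\delta$ of this minimum. Then

$$h(s,t)\ge h(\alpha,\beta)+\eta\,(\beta-\alpha-|s-t|)-\delta\qquad\text{for }s,t\in[\alpha,\beta].\tag{9}$$

The expression in parentheses is the $\ell_1$-distance from $(s,t)$ to $\{(\alpha,\beta),(\beta,\alpha)\}$.

2\. (Products) Represent each $\sigma_i$ by two parameters and each $\tau_j$ by two decision variables, ranging over the respective interval $[\alpha,\beta]$. The point $(\alpha,\beta)$ encodes $+1$ and $(\beta,\alpha)$ encodes $-1$. For two such pairs $(s,t)$ and $(s',t')$ use the summand

$$h(s,s')+h(t,t'),\qquad -h(s,s')-h(t,t'),\qquad\text{or}\qquad\theta(s,s')+\theta(t,t'),\tag{10}$$

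according as both are decision pairs, both are parameter pairs, or there is one of each.

At encoded points, (10) equals a constant plus $J$ times the product of the two signs. For small $\delta$, the number $|J|$ is bounded below by a positive constant: in the first two cases (9) gives $|J|\ge\eta(\beta-\alpha)-\delta$, and in the third we use (3). Exchanging $s'$ and $t'$ reverses the sign of $J$. Linear monomials are products with a pair fixed at $(\alpha,\beta)$.

Hence a combination $L$ of the summands (10), with weights of the required form, agrees at encoded points with $Q$ plus a computable constant, up to $1/16$. Its Lipschitz constant in the $\ell_1$-norm has a polynomial bound $\Lambda$ independent of $\delta$.

3\. (Penalties) Take the integer $M=\lceil\Lambda/\eta\rceil$. Add $Mh(s,t)$ for each decision pair and $-Mh(s,t)$ for each parameter pair. Expand every occurrence of $h$ by (2), using fresh auxiliary variables and parameters. The result is a $\Gamma$-program. A non-constant auxiliary parameter meets only the auxiliary decision variables of its own occurrence. Therefore $\overline f$ is the max–min of the penalized $L$ over the pairs.

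By (9), moving a decision pair to its nearest encoded point raises the objective by at most $M\delta$, whatever the other pairs are. Moving a parameter pair in this way lowers it by at most $M\delta$. Choose an inverse polynomial $\delta$ for which these errors total at most $1/16$. At encoded points the penalties are constant, and we compute the total constant within $1/16$. □

### 2.5 Proofs of the main results

*Proof of Theorem 4* Sufficiency is contained in Proposition 11.

For necessity, note that a decision cover changes neither $f_D$ nor $f_L$. Indeed, a local distribution can be copied to the cover, and one on the cover can be averaged over the copies. We use the construction of Lemma 12. With $M$ large and then $\delta$ small, the equalities below hold up to an arbitrarily small error.

Suppose that there is a decision switch. Let the program $A$ consist of one decision pair $\tau$, its penalty, and the summand (10) joining $\tau$ to itself with weight $K>0$. This summand equals $K(c_0+J)$, where $c_0$ is its constant and $J>0$. Let $B$ be the cover of depth one in which this summand joins $\tau$ to its copy $\tau'$, while everything else stays within its own copy. The summand becomes $K(c_0+J\tau\tau')$. Thus $\overline f(A)-\overline f(B)=2KJ$, and $\overline f=f_D$ fails for $A$ or $B$.

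If $\Gamma$ is coupled, add to $A$ a parameter pair with its penalty and the summand (10) joining it to $\tau$, whose coefficient we call $J'$. Form $B$ as before. Let $\pi$ be a local distribution of the parameters. After minimization over their auxiliary variables, the new summands contribute $u(\pi)+\tau z(\pi)$, with $u$ concave and $z$ affine. Exchanging the two entries of the parameter pair, together with the two copies of $h_0$ in its penalty, preserves $u$ and negates $z$.

Since $z$ is bounded in terms of $\theta$ alone, we can fix $K$ with $2KJ\ge\max|z|$. The minima over the decisions in $A$ and $B$ are then

$$u(\pi)-|z(\pi)|+K(c_0+J)\qquad\text{and}\qquad u(\pi)+K(c_0-J),$$

up to a common constant. The concave function $u$ has a maximizer invariant under the exchange, and $z$ vanishes there. Hence $f_R(A)-f_R(B)=2KJ$.

In computing $\overline f$ we may round the parameter pair to an encoded point, where $|z|=|J'|$. Hence $\overline f(A)-\overline f(B)=2KJ-|J'|$. As $|J'|$ is bounded away from zero, (4) fails for $A$ or $B$. □

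*Proof of Theorem 5* The formulae follow from Proposition 11.

1\. (Membership) Replace the intervals by grids and the values of the terms by rational approximations. Polynomially many grid points suffice to change each of $\overline f,f_D,f_R,f_L$ by at most $1/20$. The arities are bounded, so the local distributions now form rational polytopes of polynomial size. The discretized condition $\overline f\ge c$ is clearly in $\Sigma_2^p$.

Dualizing the minimization over $\xi$ turns $f_L$ into a linear program and $f_D$ into a single maximization. The condition $f_D\ge c$ is in NP, with certificate $p$.

Let $N$ be the dimension of the polytope of the $\pi$. The inequality $f_R<c$ says that the convex sets $\{\pi\mid F(x,\pi)\ge c\}$ have no common point. By Helly's theorem,

$$f_R=\min_{x^0,\dots,x^N}\ \max_\pi\ \min_{0\le i\le N}F(x^i,\pi).$$

The inner max–min is a linear program, and dualizing it turns $f_R$ into a single minimization. The condition $f_R\ge c$ is therefore in coNP.

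Taking $c=\nu+1/2$ settles all rows except the fourth. In the fourth, the values are polynomially bounded, so bisection finds $f_D$ and $f_R$ within $1/20$ by logarithmically many NP queries. We then compare the right side of (4) with $\nu+1/2$.

2\. (Hardness) For a 3-CNF formula $\Phi(\sigma,\tau)$, regard the literals as $0/1$ quantities and put

$$Q=\sum_{\text{clauses}}(l_1+l_2+l_3-1-z_1-z_2)^2,$$

with two new $0/1$ variables $z_1,z_2$ per clause. Minimizing over them gives the number of violated clauses. So $\max_\sigma\min_{\tau,z}Q\ge1$ is the problem of Theorem 1. Without $\sigma$, this condition expresses unsatisfiability. With all variables maximizing, $\max(-Q)\ge0$ expresses satisfiability.

The vertex cover number of a graph is the minimum, over $0/1$ vectors $y$, of

$$\sum_iy_i+\sum_{\text{edges }ij}(1-y_i)(1-y_j).$$

If $Q_1,Q_2$ are these polynomials for two graphs, then $\max_\sigma\min_\tau(Q_2(\tau)-Q_1(\sigma))\ge0$ is the problem of Theorem 2. No product $\sigma_i\tau_j$ occurs here.

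In each case, pass to $\pm1$ variables, multiply by four and apply Lemma 12. Multiplying the weights by twice their common denominator gives an instance of $\mathrm{UB}(\Gamma)$. □

## 3 Quadratic programming

From now on, we rescale the range of the arguments to $[-1,1]$. Let $\Gamma$ consist of the four linear terms $\pm x$, $\pm p$ and finitely many rational forms

$$x^{\mathrm T}Ax+x^{\mathrm T}Bp+p^{\mathrm T}Cp,$$

with $A$ and $C$ symmetric. In the next statement, different conditions may be met by different forms.

**Proposition 13** *For such a library the following hold.*

(a) *There is a decision switch iff some $A$ is not positive semidefinite and some $A$ has a positive off-diagonal entry.*

(b) *There is a parameter switch iff some $C$ is not negative semidefinite and, in addition, some $C$ has a negative off-diagonal entry or some $B$ is non-zero.*

(c) *The library is coupled iff both kinds of switches exist and some $B$ is non-zero.*

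*Proof* (a) If all $A$ are positive semidefinite, then all functions in $\mathcal E_x$ are convex. If no off-diagonal entry is positive, then they are all submodular, since partial minimization over a box preserves submodularity (Topkis 1978). A symmetric submodular $h$ satisfies $h(s,s)+h(t,t)\le2h(s,t)$. In both cases every ground set in the plane meets the diagonal, so there is no decision switch.

Conversely, set $p=0$ and let $A$ not be positive semidefinite. Among the minimizers of $x^{\mathrm T}Ax$ on the cube choose $z$ of least $\ell_1$-norm. Then $z\ne0$, and every minimizer in $[-|z|,|z|]$ satisfies $|x|=|z|$. Choose $j$ with $a=|z_j|>0$ and minimize over the other coordinates of this box. This gives $q\in\mathcal E_x$ whose minimizers on $[-a,a]$ are exactly $\pm a$.

A positive off-diagonal entry gives a symmetric $g\in\mathcal E_x$ with

$$g(a,-a)<g(a,a)=g(-a,-a),\tag{11}$$

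by setting the other variables to zero and symmetrizing. As $M\to\infty$, the ground sets of $g(s,t)+Mq(s)+Mq(t)$ on $[-a,a]^2$ show that $(-a,a)$ is a switch.

(b) If all $C$ are negative semidefinite, the functions in $\mathcal E_p$ are convex. If all $B$ vanish and no $C$ has a negative off-diagonal entry, they are submodular. For the converse, repeat the construction of (a) with $-C$. If $B_{ij}\ne0$, then

$$g(s,t)=-C_{jj}(s^2+t^2)-\min_{|x|\le1}\big(2A_{ii}x^2+B_{ij}x(s+t)\big)$$

is in $\mathcal E_p$ and satisfies (11), because the minimum is strictly smaller for $s+t\ne0$ than for $s+t=0$.

(c) The two sides of (3) differ by $B_{ij}(a-b)(a'-b')$. □

*Example 14* All five rows of Theorem 5 occur. Adding the following terms to $\pm x,\pm p$ gives:

| Added terms | $\mathrm{UB}(\Gamma)$ |
|---|---|
| $xp$ | in P |
| $xp,\ -p_1p_2$ | NP-complete |
| $xp,\ x_1x_2$ | coNP-complete |
| $x_1x_2,\ -p_1p_2$ | $\Theta_2^p$-complete |
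| $xp,\ x_1x_2,\ -p_1p_2$ | $\Sigma_2^p$-complete |

## 4 Convex and geometric programming

By Proposition 13, the dual bound $f_D$ is exact for some nonconvex libraries. This is no longer possible once linear equations can be imposed.

**Proposition 15** *If all terms are convex in their decision arguments, then $\overline f=f_D$ for all $\Gamma$-programs, and $\mathrm{UB}(\Gamma)$ is in P or is NP-complete. If $\Gamma$ contains $|x_1+x_2-2x_3|$, then this convexity is also necessary for $\overline f=f_D$ to hold for all $\Gamma$-programs.*

*Proof* Under convexity all functions in $\mathcal E_x$ are convex, so there is no decision switch and Theorem 5 applies.

If some $\varphi(\cdot,p)$ is not convex, there are $y,y'$ with midpoint $z$ such that $2\varphi(z,p)>\varphi(y,p)+\varphi(y',p)$. Consider

$$G(r,r')=\varphi(r,p)+\varphi(r',p)+M\sum_j|r_j+r_j'-2z_j|,$$

where $M$ is a Lipschitz constant of $\varphi$ in the $\ell_1$-norm. The minimum of $G$ on the diagonal is $2\varphi(z,p)>G(y,y')$. Thus $G$ has a positive defect, a decision switch exists, and Theorem 4 applies. □

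*Example 16* For posynomial programs with independent interval exponents and zero duality gap, Hladík (2011, Sect. 4.2) reduced the upper bound to an efficiently solvable problem. Repeated exponents change this, even on a box.

With $x=\log y$, the monomial $y^p$ becomes $e^{xp}$. For $\Gamma=\{e^{xp}\}$, the function

$$h(s,t)=-2\cosh s-2\cosh t-\min_{|x|\le1}\big(e^{xs}+e^{xt}\big)$$

is in $\mathcal E_p$. The minimum in it is at most $2$. At the corners of the square, it equals $2$ only for opposite signs. Hence $(-1,1)$ is a parameter switch, and $\mathrm{UB}(\Gamma)$ is NP-complete.

Now add the negative monomial $-y_1/y_2=-e^{x_1-x_2}$. The function $-2\cosh(s-t)$ shows that $(-1,1)$ is also a decision switch, and (3) holds for $\theta=e^{xp}$. For signomial programs built from these two terms, $\mathrm{UB}(\Gamma)$ is therefore $\Sigma_2^p$-complete.
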